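# Universally Consistent Partial Monitoring with Stationary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which finite partial monitoring games admit a universally consistent strategy: one that, under every stationary outcome process, earns asymptotically as much as the best strategy that knows the law of the process. Call an action *essential* if no mixture of the other actions matches it in both reward and information. With deterministic feedback, such a strategy exists if and only if one action is always best or the reward differences between essential actions can be estimated from the signals. We also give an exact criterion for random feedback. The condition is strictly stronger than global observability, and can fail in games with $O(\sqrt T)$ regret against the best fixed action. Sufficiency does not require ergodicity, and necessity already holds for hidden Markov processes.

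**Keywords:** partial monitoring, universal consistency, stationary processes, comparison of experiments, online learning

## 1. Introduction

In a partial monitoring game, a learner chooses an action $A_t$ at each time $t$, earns a reward $r_{A_t}(Y_t)$ determined by an unseen outcome $Y_t$, and receives a signal whose law depends on both. The reward itself need not be revealed. Special cases include full-information prediction, bandits, apple tasting and dynamic pricing. The first question about any such game is whether its signals are good enough to learn from.

The answer is known when the learner is compared with the best *fixed action*. Sublinear regret is possible exactly when the game is globally observable, meaning that the reward differences between Pareto optimal actions have unbiased estimates (Piccolboni and Schindelhauer, 2001; Cesa-Bianchi, Lugosi and Stoltz, 2006). The possible rates have also been classified (Bartók, Foster, Pál, Rakhlin and Szepesvári, 2014; Lattimore and Szepesvári, 2019).

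When the outcomes are dependent, a fixed action is a weak competitor. The theory of *universal consistency* compares the learner instead with the best strategy that knows the law of the process. With full information, one strategy meets this standard for all stationary ergodic processes (Algoet, 1994; Györfi, Lugosi and Morvai, 1999), and there are extensions to certain noisy observations (Weissman and Merhav, 2004). For partial information in general, van Handel (2014) points out that universal strategies can exist only under specific assumptions on the information structure, and leaves those assumptions undetermined.

In this work, we determine them for all finite games, including games in which the actions affect what is observed.

Global observability turns out to be the wrong condition. Under dependence, even a strategy that knows the law keeps buying information, because a signal about $Y_t$ helps to predict later outcomes. It may therefore use an action with poor reward a positive fraction of the time. To match it, the learner must know what that action costs. The main task is to identify the actions that some process makes worth using. We do this by showing that a game with any real choice of information can reproduce every finite decision problem, at arbitrarily large stakes, in its own later rounds.

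The universally consistent strategy applies exponential weights to a countable family of decision trees, and evaluates each tree by occasionally interrupting it. Its guarantee holds for every individual outcome sequence.

## 2. Formal Setup and Main Result

A *game* consists of finite non-empty sets $\mathcal A$ of actions and $\mathcal Y$ of outcomes. Each action $a$ has a reward vector $r_a\in[0,1]^{\mathcal Y}$ and an *experiment* $H_a$, which is a finite family of nonzero vectors in $[0,1]^{\mathcal Y}$ summing to the all-ones vector $\mathbf 1$. We identify a signal with its likelihood vector: when $a$ is played on outcome $y$, the learner receives $h\in H_a$ with probability $h(y)$, using fresh randomness. Feedback is *deterministic* if each $H_a$ consists of the indicators of a partition of $\mathcal Y$. Define
$$S=\operatorname{span}\bigcup_{a\in\mathcal A}H_a .$$

The learner knows the game, may randomize, and sees only its signals. Its actions do not affect the outcomes. We merge proportional signals within each experiment, since the learner can split them again at random. We also keep just one copy of any actions with the same pair $(r_a,H_a)$. An action $a$ is *dominant* if $r_a\ge r_b$ coordinatewise for all $b$.

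A *tree* $\pi$ of depth $n$ is a deterministic strategy for $n$ rounds. Let $R_\pi(y_{1:n})$ be its expected total reward on the outcomes $y_{1:n}$. For $P\in\mathbb R^{\mathcal Y^n}$, put $V_n(P)=\max_\pi\langle P,R_\pi\rangle$, with $V_0=0$. Let $Q_a(P)$ be the same maximum over trees whose first action is $a$. If $P$ is a law with first marginal $p$, then
$$Q_a(P)=\langle p,r_a\rangle+\sum_{h\in H_a}V_{n-1}(P^h),\qquad\text{where } P^h=\sum_y h(y)P(y,\cdot). \tag{1}$$

For a stationary process $\mathbb Y=\{Y_t\}_{t=1}^\infty$, let $P_n$ be the law of $Y_{1:n}$, and let $P_n^{\mathcal I}$ be its conditional law given the invariant $\sigma$-algebra. Define
$$\mathrm{Reg}_T=V_T(P_T)-\mathbb E\sum_{t=1}^T r_{A_t}(Y_t),\qquad v(\mathbb Y)=\sup_n \frac{V_n(P_n^{\mathcal I})}{n}.$$
Concatenating trees shows that $V_n(P_n)$ is superadditive. For ergodic $\mathbb Y$ we therefore have $v(\mathbb Y)=\lim_n V_n(P_n)/n$, the optimal long-run reward when the law is known. We call $\mathbb Y$ *hidden Markov* if it is a function of a stationary, irreducible, aperiodic Markov chain with finitely many states.

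An action $a$ is *redundant* if there are a distribution $\lambda$ on $\mathcal A\setminus\{a\}$ and distributions $K(\cdot\mid b,g)$ on $H_a$ such that
$$r_a\le\sum_b\lambda_b r_b,\qquad h=\sum_b\sum_{g\in H_b}\lambda_b K(h\mid b,g)\,g\quad\text{for all }h\in H_a. \tag{2}$$
That is, playing $b\sim\lambda$ earns at least as much as $a$ and lets the learner simulate the signal of $a$. An action that is not redundant is *essential*.

**Condition 1.** *For all essential actions $a$ and $b$, $r_a-r_b\in S$.*

The system (2) is linear in the variables $\lambda_b$ and $\lambda_bK(h\mid b,g)$, so Condition 1 can be checked by linear programming.

Random feedback calls for one more definition. Say that $H_a$ is *best for bets* if
$$\sum_{h\in H_a}\langle w,h\rangle^+\ge\sum_{h\in H_b}\langle w,h\rangle^+\qquad\text{for all }b\in\mathcal A,\ w\in\mathbb R^{\mathcal Y}.$$
The game is *regular* if, whenever $H_a$ is best for bets, the signal of every action can be simulated from the signal of $a$. This holds vacuously if no experiment is best for bets.

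Every game with deterministic feedback is regular. Indeed, for a cell $C$ of $H_b$, take $w=\mathbf 1_C-\mathbf 1_{\mathcal Y\setminus C}$. The right side above is $|C|$, and the left side reaches $|C|$ only if $C$ is a union of cells of $H_a$.

**Theorem 1.** *For a regular game, the following are equivalent.*

*(a) There is a strategy such that, for every outcome sequence $y_1,y_2,\ldots$ and every $n$,*
$$\liminf_{T\to\infty}\left(\frac1T\sum_{t=1}^T r_{A_t}(y_t)-\frac{V_n(\hat P_{n,T})}{n}\right)\ge0\quad\text{almost surely},$$
*where $\hat P_{n,T}$ is the empirical law of the blocks $y_{t:(t+n-1)}$, $t\le T$.*

*(b) There is a strategy such that, for every stationary $\mathbb Y$, $\mathrm{Reg}_T=o(T)$ and $\liminf_T\frac1T\sum_{t\le T}r_{A_t}(Y_t)\ge v(\mathbb Y)$ almost surely.*

*(c) There is a strategy such that $\mathrm{Reg}_T=o(T)$ for every hidden Markov $\mathbb Y$.*

*(d) The game has a dominant action or satisfies Condition 1.*

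To cover the remaining games, call $a$ *useful* if there are an $n$ and a law $P$ on $\mathcal Y^n$ with $Q_a(P)>Q_b(P)$ for all $b\ne a$. We call $P$ a *witness* for $a$.

**Theorem 2.** *For an arbitrary game, each of (a), (b) and (c) is equivalent to the following.*

*(d′) The game has a dominant action, or $r_a-r_b\in S$ for all useful actions $a$ and $b$.*

With deterministic feedback, the simulation in (2) is possible exactly when every action with $\lambda_b>0$ has a partition refining that of $a$. This gives a simple test.

**Corollary 3.** *In a game with deterministic feedback and no dominant action, discard every action whose reward vector is at most a convex combination of the reward vectors of other actions with equal or finer partitions. Then (b) holds if and only if all reward differences between the remaining actions lie in $S$.*

**Example 1.** Let $y=(x,s,c)\in\{0,1\}^3$. Guessing $j\in\{0,1\}$ earns $1$ if $j=x$ and $1/2$ otherwise, and reveals $x$. A third action, inspection, earns $c/4$ and reveals $(x,s)$. Inspection is always worse than either guess, so exponential weights on the guesses has regret $O(\sqrt T)$ against the best fixed action. However, all three actions are essential, and $S$ contains only functions of $(x,s)$. Hence no strategy is universally consistent. If inspection revealed only $x$, it would be redundant and such a strategy would exist.

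**Example 2.** Regularity cannot be dropped from Theorem 1. Let $y=(i,c)\in\{1,2,3\}\times\{0,1\}$. Two actions guess whether $i=1$, earning $1$ if correct and $0$ otherwise. Both reveal $i$ with probability $1/2$ and otherwise give a blank. A third action earns $c/4$ and names a uniformly random element of $\{1,2,3\}\setminus\{i\}$. It is essential, because a blank cannot be turned into a name that is certainly different from $i$. So Condition 1 fails.

The third action is nevertheless not useful. Suppose inductively that the guesses suffice for $n-1$ rounds. They share one experiment, so on nonnegative vectors $h\mapsto V_{n-1}(P^h)$ is a linear form plus a sum of absolute values of linear forms. Hlawka's inequality
$$|w_1+w_2|+|w_1+w_3|+|w_2+w_3|\le|w_1|+|w_2|+|w_3|+|w_1+w_2+w_3|$$
shows that the sum in (1) is no larger for the third action than for a guess. Its immediate reward is also below that of the better guess. Thus the guesses suffice for $n$ rounds, and (d′) holds.

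**Relation to prior results.** The case $n=1$ of (a) is the usual guarantee against fixed actions, so (d) implies global observability. Example 1 shows that the converse fails. Rustichini (1999) and Lugosi, Mannor and Stoltz (2008) treat games that are not globally observable by weakening the fixed-action benchmark, whereas we strengthen it.

Condition 1 holds under full information. It also holds for bandits with finitely many reward values, where the reward is observed and the obstruction in Example 1 cannot arise. Dependent bandits were studied for Markov arms by Ortner, Ryabko, Auer and Munos (2012), who raised the stationary ergodic case, and for mixing arms by Grünewälder and Khaleghi (2019). In van Handel (2014), the law is known, the observations do not depend on the actions, and strategies are compared path by path. Our benchmark is the optimal long-run value.

## 3. Proof of the Theorems

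We first show that the useful actions suffice for optimal play, and that in regular games they are exactly the essential actions. We then construct the strategy and prove the lower bound.

Several ingredients come from earlier work. Aggregating countably many experts under stationarity goes back to Györfi, Lugosi and Morvai (1999). We follow Hanneke (2022) in restarting exponential weights on growing sets of experts and using the pathwise bound to avoid ergodicity. Following an expert for a whole episode is standard in reactive environments (de Farias and Megiddo, 2006). Estimation within $S$ and perturbation orthogonal to $S$ are the classical tools of partial monitoring cited above.

We begin with a rescaled form of Theorem 2.2 of Cesa-Bianchi and Lugosi (2006).

**Lemma 4.** *Let $x_1,\ldots,x_J\in[-M,M]^N$ and $\eta=M^{-1}\sqrt{2\ln(N)/J}$. Let $q_j$ be the probability vector with $q_{j,i}\propto\exp(\eta\sum_{j'<j}x_{j',i})$. Then*
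$$\sum_j\langle q_j,x_j\rangle\ge\max_i\sum_jx_{j,i}-M\sqrt{2J\ln N}.$$

Call a function *polyhedral* if it is the maximum of finitely many linear forms. Such a function is subadditive and positively homogeneous. The next lemma adapts the separation argument of Blackwell (1953).

**Lemma 5.** *Every useful action is essential. Every essential action is the unique maximizer of*
$$J_a(p,\phi)=\langle p,r_a\rangle+\sum_{h\in H_a}\phi(h)$$
*for some strictly positive probability vector $p$ and some polyhedral $\phi$.*

**Proof.** If (2) holds, then $J_a(p,\phi)\le\sum_b\lambda_bJ_b(p,\phi)$ for all $p\ge0$ and all polyhedral $\phi$. By (1), the scores $Q_a(P)$ have this form, so a redundant action is not useful.

Now let $a$ be essential, and assume $|\mathcal A|\ge 2$, since otherwise there is nothing to prove. As $\lambda$ and $K$ vary, the tuples $(x,(x_h)_{h\in H_a})$ with
$$x\le\sum_b\lambda_br_b,\qquad x_h=\sum_{b,g}\lambda_bK(h\mid b,g)\,g$$
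form a closed convex set that excludes $(r_a,(h)_{h\in H_a})$. Some linear functional $(p,(w_h)_h)$ is therefore larger at this point than its supremum on the set. Necessarily $p\ge0$.

Put $\phi=\max_h\langle w_h,\cdot\rangle$. The supremum on the set equals $\max_{b\ne a}J_b(p,\phi)$, while the value at the excluded point is at most $J_a(p,\phi)$. Finally, perturb $p$ to be strictly positive and rescale $(p,\phi)$. ∎

To turn the pair $(p,\phi)$ into a witness, we need later rounds of the game whose value is approximately $\phi$. Call a convex function $f:\mathbb R^d\to\mathbb R$ *implementable* if, for every finite $Z\subset\mathbb R^d$ and every $\varepsilon>0$, there are an integer $n$, a constant $C$ and laws $(P_z)_{z\in Z}$ on $\mathcal Y^n$ such that
$$\|P_z-P_{z'}\|_1\le\varepsilon,\qquad\Big|V_n\Big(\sum_zq_zP_z\Big)-C-f(\bar z)\Big|\le\varepsilon$$
for all $z,z'\in Z$ and all distributions $q$ on $Z$. Here and below, $\bar z=\sum_zq_zz$. Thus the $n$ rounds reward prior knowledge of $z$ while revealing almost nothing about it.

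We will use the following estimate. If the laws $P_i$ on $\mathcal Y^n$ are pairwise within $\delta$ in $\ell_1$, and $P_i'$ are any laws on $\mathcal Y^m$, then for every distribution $q$,
$$\Big|V_{n+m}\Big(\sum_iq_iP_i\otimes P_i'\Big)-V_n\Big(\sum_iq_iP_i\Big)-V_m\Big(\sum_iq_iP_i'\Big)\Big|\le m\delta. \tag{3}$$
To see this, replace the joint mixture by the product of its two marginals, which is within $\delta$ of it. For any tree, this preserves the expected reward in the first $n$ rounds and changes that in the last $m$ rounds by at most $m\delta$. Under a product law, the two optimal values add.

**Lemma 6.** *Implementable functions are closed under adding constants, affine substitutions, locally uniform limits and finite sums. Positive multiples of implementable polyhedral functions are implementable.*

**Proof.** The first three claims follow directly from the definition, and the last follows from $\eta f(z)=f(\eta z)$. For a sum $f+g$, first implement $g$ to accuracy $\varepsilon$ by laws $P_z'$ on $\mathcal Y^m$. Then implement $f$ to accuracy $\varepsilon/(m+1)$ by laws $P_z$. By (3), the laws $P_z\otimes P_z'$ implement $f+g$ to accuracy $3\varepsilon$. ∎

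Two simple observations will be used repeatedly.

* *Ties.* Suppose the actions have continuous scores on a connected set and are divided into classes. If two different classes each contain a maximizer somewhere, then at some point two different classes both contain a maximizer. Otherwise the set would split into finitely many disjoint closed sets, at least two of them non-empty.
* *Witnesses.* Any two witnesses may be taken to have full support and the same length. Appending independent coordinates adds the same constant to every $Q_a$, and small perturbations preserve strict inequalities.

**In Lemmas 7–11, we suppose the game has no dominant action.**

**Lemma 7.** *All linear functions are implementable, and so is $z\mapsto z^+$.*

**Proof.** No single reward vector is optimal throughout the interior of the simplex. So there is a strictly positive $p$ whose set $O$ of maximizers of $\langle p,r_a\rangle$ contains two actions with different reward vectors. Take a coordinate $y$ where these differ, and let $u=\delta_y-p$. Then
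$$f(z):=\max_{a\in O}z\langle u,r_a\rangle=\max(\alpha z,\beta z)\quad\text{for some }\alpha<\beta.$$

Fix a finite $Z\subset\mathbb R$, and for large $n$ let $P_z=(p+zu/n)^{\otimes n}$. Its relative entropy from $P_0=p^{\otimes n}$ is $O(1/n)$, so $\|P_z-P_0\|_1=O(n^{-1/2})$ by Pinsker's inequality. Under $\sum_zq_zP_z$, repeating the best action in $O$ earns $nV_1(p)+f(\bar z)$.

For the reverse bound, consider any tree. Let $A_t'=A_t$ if $A_t\in O$, and otherwise let $A_t'$ be a fixed member of $O$. For large $n$ and every $z\in Z$, each action in $O$ beats each action outside $O$ under $p+zu/n$. Since $Y_t$ is independent of $A_t$ under $P_z$,
$$\mathbb E_z\,r_{A_t}(Y_t)\le V_1(p)+\frac zn\,\mathbb E_z\langle u,r_{A_t'}\rangle=V_1(p)+\frac zn\,\mathbb E_0\langle u,r_{A_t'}\rangle+O(n^{-3/2}).$$
Averaging over $q$ and summing over $t$ gives at most $nV_1(p)+f(\bar z)+O(n^{-1/2})$, uniformly in $q$ and the tree. Hence $f$ is implementable.

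As $k\to\infty$, $f(z+k)-\beta k\to\beta z$ and $f(z-k)+\alpha k\to\alpha z$ locally uniformly. At least one slope is nonzero, so Lemma 6 gives all linear functions. Finally, $f(z)-\alpha z=(\beta-\alpha)z^+$. ∎

The next lemma inserts an implementable function after the first round of a given law.

**Lemma 8.** *Let $B$ be a law on $\mathcal Y^m$ with strictly positive first marginal $p$. Let $F:\mathbb R^d\times\mathbb R^{\mathcal Y}\to\mathbb R$ be polyhedral and implementable, and put*
$$\Gamma_a(z)=Q_a(B)+\sum_{h\in H_a}F(\langle p,h\rangle z,h).$$
*For every finite $Z\subset\mathbb R^d$ and $\varepsilon>0$, there are laws $\tilde P_z$, pairwise within $\varepsilon$ in $\ell_1$, and a constant $C$ such that*
$$\Big|Q_a\Big(\sum_zq_z\tilde P_z\Big)-C-\Gamma_a(\bar z)\Big|\le\varepsilon\quad\text{for all }a\text{ and }q.$$
*In particular:*

*(i) $\max_a\Gamma_a$ is implementable.*

*(ii) If $\phi$ is polyhedral and implementable, any unique maximizer of $Q_a(B)+\sum_{h\in H_a}\phi(h)$ is useful.*

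**Proof.** Let $P_{z,y}$ and $C$ implement $F$ to accuracy $\varepsilon/m$ on the points $(z,\delta_y/p(y))$. Let $B_y$ be the conditional law of the last $m-1$ coordinates of $B$ given that the first is $y$. Define
$$\tilde P_z=\sum_yp(y)\,\delta_y\otimes P_{z,y}\otimes B_y .$$
These laws are pairwise within $\varepsilon/m$.

For $P=\sum_zq_z\tilde P_z$, the law $P^h/\langle p,h\rangle$ is the mixture of the laws $P_{z,y}\otimes B_y$ with weights $q_zp(y)h(y)/\langle p,h\rangle$. Under these weights, the points $(z,\delta_y/p(y))$ average to $(\bar z,h/\langle p,h\rangle)$, and the laws $B_y$ average to $B^h/\langle p,h\rangle$. By (3) and homogeneity, the value of $P^h$ is within $\langle p,h\rangle\varepsilon$ of
$$\langle p,h\rangle C+F(\langle p,h\rangle\bar z,h)+V_{m-1}(B^h).$$
Sum over $h\in H_a$ and apply (1). Taking the maximum over $a$ gives (i). Taking $F(z,x)=\phi(x)$ and $\varepsilon$ small gives (ii). ∎

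**Lemma 9.** *For every law $P$ on $\mathcal Y^n$, the value $V_n(P)$ is attained by a tree that uses only useful actions.*

**Proof.** By (1) and induction, it suffices to show that some useful action maximizes $Q_a(P)$. The set of laws with this property is closed. We may therefore assume that the first marginal $p$ is strictly positive and that $\langle p,r_a-r_b\rangle\ne0$ whenever $r_a\ne r_b$. By (1), distinct maximizers of $Q_a(P)$ then have distinct experiments.

An experiment $H$ is determined by the function $w\mapsto\sum_{h\in H}\langle w,h\rangle^+$, since the hyperplanes $h^\perp$ are distinct and the gradient jumps by $h$ across $h^\perp$. For each pair of distinct experiments in the game, choose a $w$ at which these functions differ. Let $\phi$ be a generic positive combination of the resulting functions $\langle w,\cdot\rangle^+$. Then $\phi$ is implementable by Lemmas 6 and 7, and $\sum_{h\in H}\phi(h)$ takes different values on different experiments of the game.

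For small $\eta>0$, the score $Q_a(P)+\eta\sum_{h\in H_a}\phi(h)$ thus has a unique maximizer, which also maximizes $Q_a(P)$. It is useful by Lemma 8(ii). ∎

The following is the key step.

**Lemma 10.** *If two useful actions have different experiments, then every polyhedral function is implementable.*

**Proof.** Let $G$ be the finite set of normalized signals $h/\|h\|_1$ in the game. For $g\in G$, let $m_a(g)$ be the number such that $m_a(g)g\in H_a$, or $0$ if there is none. Then $H_a=H_b$ exactly when $m_a=m_b$. Let $\rho_0<1$ be the largest ratio $m_a(g)/m_b(g)$ with $m_a(g)<m_b(g)$.

We claim that if $f:\mathbb R^d\to\mathbb R$ is polyhedral and implementable, then so is $\max(f,\rho f)$ for some $\rho\in[0,\rho_0]$.

*Step 1: attach $f$ to a single signal.* Choose $\xi$ such that $f$ agrees with a linear form $\ell_+$ near $\xi$ and with a linear form $\ell_-$ near $-\xi$. Any $\xi$ outside finitely many hyperplanes will do. For $g\in G$, choose $w$ with $\langle w,g\rangle=0$ and $|\langle w,g'\rangle|\ge2$ for all other $g'\in G$. This is possible because no other $g'$ is proportional to $g$. Define
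$$F_g(z,x)=f\big(z+\langle w,x\rangle\xi\big)+\big(\langle w-\mathbf 1,x\rangle-\ell_+(z)\big)^++\big(\langle-w-\mathbf 1,x\rangle-\ell_-(z)\big)^+ .$$
This function is polyhedral, and it is implementable by Lemmas 6 and 7. For $z$ near $0$ and $g'\in G$,
$$F_g(z,g')=F_g(0,g')+\mathbb 1[g'=g]\,f(z). \tag{4}$$
Indeed, if $g'=g$, the last two terms of $F_g$ vanish. If $\langle w,g'\rangle\ge2$, the first term depends on $z$ through $\ell_+(z)$, the second cancels this, and the third vanishes. The case $\langle w,g'\rangle\le-2$ is symmetric.

*Step 2: find a tie.* Let $\psi=\sum_{g\in G}F_g(0,\cdot)$. Take full-support witnesses of equal length for two useful actions with different experiments. Fix $\eta>0$ so small that each of these actions, at its own witness, still uniquely maximizes
$$s_a(B)=Q_a(B)+\eta\sum_{h\in H_a}\psi(h).$$
At some law $B$ on the segment between the witnesses, the set $O$ of maximizers contains actions with different experiments. Choose $g\in G$ such that
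$$\alpha:=\min_{a\in O}m_a(g)<\beta:=\max_{a\in O}m_a(g).$$

*Step 3: magnify the tie.* Apply Lemma 8 to $B$ and
$$F(z,x)=\eta F_g(z,x)+\eta\sum_{g'\ne g}F_{g'}(0,x).$$
By (4) and homogeneity, $\Gamma_a(z)=s_a(B)+\eta\langle p,g\rangle m_a(g)f(z)$ near $0$. Hence the implementable function $\Gamma=\max_a\Gamma_a$ satisfies
$$\Gamma(z)-\Gamma(0)=\eta\langle p,g\rangle\max\big(\alpha f(z),\beta f(z)\big)\quad\text{near }0 .$$
For positive integers $k$, the functions $k(\Gamma(z/k)-\Gamma(0))$ are implementable by Lemma 6. They converge locally uniformly on $\mathbb R^d$ to the right side. Rescaling proves the claim with $\rho=\alpha/\beta$.

Applying the claim $k$ times implements $\max(f,\rho f)$ for some $\rho\in[0,\rho_0^k]$. Letting $k\to\infty$ shows that $f^+$ is implementable. The identity
$$\max(\ell_1,\ldots,\ell_{j+1})=\ell_{j+1}+\Big(\max_{i\le j}(\ell_i-\ell_{j+1})\Big)^+$$
now completes the proof by induction on the number of linear forms. ∎

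**Lemma 11.** *In a regular game, an action is useful if and only if it is essential.*

**Proof.** Useful actions are essential by Lemma 5. If two useful actions have different experiments, the converse follows from Lemmas 5, 10 and 8(ii), taking $B=p$.

Otherwise all useful actions share one experiment $H$. We claim that $H$ is best for bets. If not, after scaling there are $b$ and $w$ with
$$\sum_{h\in H_b}\langle w,h\rangle^+>\sum_{h\in H}\langle w,h\rangle^++2.$$
Apply Lemma 8 with $B$ uniform on $\mathcal Y$, $F(z,x)=\langle w,x\rangle^+$ and $\varepsilon<1/2$. This gives a law under which $Q_b$ exceeds $Q_a$ for every useful $a$, contradicting Lemma 9.

By regularity, every signal can therefore be simulated from $H$. By Lemma 9 with $n=1$ and the minimax theorem, every $r_b$ is at most a convex combination of reward vectors of useful actions. So every action that is not useful is redundant. ∎

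We can now prove the main results.

**Proof of Theorems 1 and 2.** By Lemma 11, it suffices to prove Theorem 2. Clearly (b) implies (c).

**(a) implies (b).** Apply (a) conditionally on $\mathbb Y$. Birkhoff's theorem gives $\hat P_{n,T}\to P_n^{\mathcal I}$ almost surely, and $V_n$ is continuous. So the lower limit of the average reward is at least $v(\mathbb Y)$. Convexity of $V_T$ gives $\mathbb E\,v(\mathbb Y)\ge V_T(P_T)/T$ for every $T$. Fatou's lemma then yields $\mathrm{Reg}_T=o(T)$.

**(d′) implies (a).** If there is a dominant action, always play it. Otherwise, fix a useful action $a_0$ and put $d_a=r_a-r_{a_0}$ for all $a$. For each useful $a$, use (d′) to write
$$d_a=\sum_b\sum_{h\in H_b}\kappa_a(b,h)\,h .$$
Let $M\ge1$ bound all the numbers $|\mathcal A||\kappa_a(b,h)|$. Enumerate the trees that use only useful actions as $\pi_1,\pi_2,\ldots$, with depths $n_1,n_2,\ldots$.

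Divide time into epochs $k=2,3,\ldots$. Epoch $k$ consists of $k^6$ episodes of $k$ rounds each. In an episode, *expert $i$* plays $a_0$ for a number of rounds drawn uniformly from $\{0,\ldots,n_i-1\}$. It then runs $\pi_i$ repeatedly until the episode ends. In episode $j$ of epoch $k$, the learner acts and forms a vector $x_j\in\mathbb R^k$ as follows.

* With probability $1/k$, it draws $i,s\in\{1,\ldots,k\}$ and $b\in\mathcal A$ independently and uniformly. It follows expert $i$ for $s-1$ rounds and computes that expert's next action $a$. It plays $b$ instead, receives a signal $h$, and finishes the episode with $a_0$. It sets $x_{j,i}=k^2|\mathcal A|\kappa_a(b,h)$ and all other coordinates to zero.
* Otherwise, it follows an expert drawn from $q_j$ and sets $x_j=0$.

Here $q_j$ is computed from the earlier episodes of the epoch as in Lemma 4, with $N=k$, $J=k^6$ and the bound $Mk^2$.

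Fix the outcome sequence. Let $\gamma_{j,i}\in[-1,1]$ be the expected average of $d_{A_t}(y_t)$ over episode $j$ when expert $i$ is followed. Let $G_j$ be the learner's realized average over that episode. Writing $\mathbb E_j$ for expectation given the earlier episodes, the construction gives
$$\mathbb E_j\,x_j=\gamma_j,\qquad\mathbb E_j\,G_j\ge\langle q_j,\gamma_j\rangle-2/k .$$

The $k+2$ martingale difference sequences $G_j-\mathbb E_jG_j$, $\langle q_j,x_j-\gamma_j\rangle$ and $x_{j,i}-\gamma_{j,i}$ are bounded by $2Mk^2$. By the Azuma–Hoeffding inequality, with probability at least $1-k^{-2}$ all their sums over the epoch are $O(k^5\sqrt{\ln k})$. Lemma 4 and the Borel–Cantelli lemma then show that, almost surely, for all large $k$ and all $i\le k$,
$$\sum_{t\in\text{epoch }k}d_{A_t}(y_t)\ge k\sum_j\gamma_{j,i}-O\big(k^6\sqrt{\ln k}\big). \tag{5}$$

Fix $i$, write $n=n_i$, and let
$$D_t=R_{\pi_i}(y_{t:(t+n-1)})-\sum_{s=t}^{t+n-1}r_{a_0}(y_s).$$
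Each round of an episode starts a run of $\pi_i$ with probability exactly $1/n$, and at most one run is cut short. Hence
$$k\gamma_{j,i}\ge\frac1n\sum_{t\in\text{episode }j}D_t-n. \tag{6}$$

Epoch $k$ has length $k^7$, and the errors from (5) and (6) total $o(k^7)$ in that epoch. The epoch in progress at time $T$ has length $o(T)$. Summing over epochs and adding back the rewards of $a_0$ gives, almost surely,
$$\sum_{t=1}^Tr_{A_t}(y_t)\ge\frac Tn\langle\hat P_{n,T},R_{\pi_i}\rangle-o(T).$$
There are finitely many trees of each depth, so Lemma 9 gives (a).

**(c) implies (d′).** Suppose (d′) fails. Group the actions by their reward vectors modulo $S$, and take full-support witnesses of equal length $n$ for useful actions in different classes. On the segment between them there is a full-support law $P$ with two maximizers $a,b$ of $Q_\cdot(P)$ such that $r_a-r_b\notin S$.

Choose $u\perp S$ with $\Delta:=\langle u,r_a-r_b\rangle>0$, and let $\nu$ be uniform on $\mathcal Y^{n-1}$. Since $\mathbf 1\in S$, scaling $u$ down makes both
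$$P^\pm=P\pm u\otimes\nu$$
laws of full support. For every signal $h$ we have $(P^\pm)^h=P^h$. So (1) gives $Q_c(P^\pm)=Q_c(P)\pm\langle u,r_c\rangle$ for every action $c$, and therefore
$$V_n(P^+)+V_n(P^-)\ge2V_n(P)+\Delta. \tag{7}$$

Suppose first that some signal vector $h^*$ is not constant, and let $y^*$ be an outcome maximizing it. A *block* consists of a draw from $P^\pm$ followed by $y^*$, and has length $L=n+1$. For $\varepsilon\in[0,1)$, concatenate independent blocks, adding one extra $y^*$ after each block independently with probability $\varepsilon$. Let $\mathbb Y^\pm_\varepsilon$ be the stationary version of this process.

This process is a function of a finite Markov chain, whose states record the current block and the position in it, with one more state for the extra symbol. For $\varepsilon>0$ the chain is irreducible, and it is aperiodic because it has cycles of lengths $L$ and $L+1$. Put $W=V_n(P)+V_1(\delta_{y^*})$.

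*The informed strategies.* At $\varepsilon=0$, the signal $h^*$ is strictly more likely at the last position of a block than at any other, because $P^\pm$ have full support. By playing the action that produces $h^*$ for $\lfloor\sqrt T\rfloor$ rounds, a strategy finds the block boundaries with probability tending to one. If it knows the law, it can then play optimally in every block. By (7),
$$v(\mathbb Y_0^+)+v(\mathbb Y_0^-)\ge\frac{2W+\Delta}{L}.$$
All these processes are ergodic, and their finite-dimensional laws are continuous in $\varepsilon$. Thus $v(\mathbb Y_\varepsilon^\pm)$ is a supremum of continuous functions of $\varepsilon$, and is lower semicontinuous. We may therefore fix a positive $\varepsilon\le\Delta/(8L)$ with
$$v(\mathbb Y_\varepsilon^+)+v(\mathbb Y_\varepsilon^-)\ge\frac{2W}{L}+\frac{3\Delta}{4L}. \tag{8}$$

*An arbitrary strategy.* Condition on the block boundaries, which have the same law under both processes. For fixed actions, the probability of signals $h_1,\ldots,h_n$ in the random part of a block is $\langle P^\pm,h_1\otimes\cdots\otimes h_n\rangle$. This does not depend on the sign, since $\langle u,h_1\rangle=0$. The same holds for a partial block, with $\mathbf 1$ in place of the missing factors. So the private randomness, actions and signals of the strategy have the same joint law under both processes.

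In a complete block, the strategy follows a random tree $\pi$ determined by its private randomness and its earlier history. This tree is independent of the block and has the same law under both processes. The two expected rewards in the block therefore sum to
$$\mathbb E\big\langle(P^++P^-)\otimes\delta_{y^*},R_\pi\big\rangle\le2W .$$
By time $T$ there are at most $T/L$ complete blocks, and the expected number of other rounds is at most $\varepsilon T+2L$. So the two expected total rewards sum to at most $2WT/L+2\varepsilon T+4L$. With (8), the regrets under the two processes satisfy
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T^++\mathrm{Reg}_T^-}{T}\ge\frac{\Delta}{2L}>0 .$$
Hence (c) fails.

Finally, suppose every signal vector is constant. Then the sum in (1) does not depend on the action, so we may take $n=1$. The actions of any strategy have the same law under the i.i.d. processes with marginals $P^+$ and $P^-$. By (7), its two regrets sum to at least $\Delta T$, and again (c) fails. ∎

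## 4. Open Problems

These results leave several questions. One is to find the smallest long-run regret attainable when (d′) fails. Another is to determine the games in which (b) can be strengthened to a comparison with every competing strategy along the same sample path, as in Algoet (1994). A third is to extend the classification to infinite action or outcome spaces, where the proof of Lemma 10 no longer provides a uniform ratio $\rho_0<1$.

A more specific question concerns the form of the criterion. Theorem 2 covers every finite game, but usefulness quantifies over all horizons. Lemmas 10 and 11 reduce it to linear programming, except in irregular games whose useful actions all share one experiment, such as Example 2.

**Open Problem 1.** *Given an irregular game with rational rewards and signal probabilities, is it decidable whether a given action is useful?*
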